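\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Typ}{\mathrm{Typ}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title{Common Belief Is Never False in Belief Models Complete for Typed Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Common Belief in Complete Belief Models}
\institute{}
\maketitle

\begin{abstract}
A belief model is complete for a language if every nonempty definable set of one player's states is exactly what the other player considers possible at some state. Brandenburger and Keisler used a diagonal formula to show that no nontrivial model is complete for first-order logic. We study two-player models with consistent beliefs and the language of typed (stratified) first-order formulas with common belief $C$, which cannot express that formula. We first show that no Moore sentence $\lnot\varphi\land C\varphi$ is true in a model complete for this language. Our main result is that for modal formulas, built from belief and common belief, this is the only obstruction: a modal formula is satisfiable in such a model iff it is satisfiable in a modally complete model with no true modal Moore sentence of this form. Every finite two-player game has complete models, but none of them contains common belief in rationality, unless every choice counts as rational under every belief. Finally, we locate the boundary. Definitions with three type levels suffice for the impossibility. If $C$ is applied only to sets built by two-level definitions, there is a complete model that realizes every satisfiable modal formula.
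\end{abstract}

\section{Introduction}
A player \emph{believes} a statement if it holds at all the states she considers possible, and \emph{assumes} it if it holds at exactly those states. A model is \emph{complete} for a language if it lets each player assume any statement of that language that holds at some of the other player's states. Which languages have complete models, and what becomes impossible to believe in them?

Brandenburger \& Keisler~\cite{bk} showed that first-order logic has no nontrivial complete model. Their argument, the BK paradox, rests on the diagonal formula $D(x):=\forall y\,(xRy\to\lnot yRx)$. They asked for a logic that has complete models, expresses rationality and belief in rationality, and yields the familiar solution concepts. Complete models are known for a positive fragment~\cite{bk,az} and for the basic modal language~\cite{zp}. Cramer, Pollaci \& Bogaerts~\cite{cpb} obtain a corresponding result for the modal language with only knowing and common knowledge.

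A different line of work traces epistemic impossibilities to Moore's paradox. Building on Holliday \& Icard~\cite{hi}, Yamada~\cite{yamada} calls $\varphi$ \emph{unbelievable} if $\Box\varphi$ is unsatisfiable, and relates unbelievability to Moorean phenomena. He attributes the BK paradox to Russell-style self-reference and asks whether there are further mechanisms that work without introspection.

We exhibit such a mechanism. We exclude $D$ by Russell's remedy, requiring formulas to be \emph{typed}, and we add common belief $C$. The resulting language has complete models. However, none of them makes a Moore sentence $\lnot\varphi\land C\varphi$ true (Theorem~\ref{collapse}). The situation resembles Fitch's paradox~\cite{fitch}: if everything can be assumed, then whatever is commonly believed is true.

Our main result (Theorem~\ref{main}) shows that this accounts for everything that typed completeness adds to modal completeness, as far as satisfiability of formulas of belief and common belief is concerned. In a finite two-player game, it follows that common belief in rationality is impossible in a complete model, unless every choice counts as rational under every belief (Theorem~\ref{games}). If both players have at least two strategies, allowing one public announcement leaves no complete game model at all (Theorem~\ref{announce}).

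These impossibility results use definitions with three type levels. Finally, we show that three are needed. If $C$ is applied only to sets built by two-level definitions, a single complete model realizes every satisfiable modal formula (Theorem~\ref{two}). This gives a logic of the kind requested in~\cite{bk} that contains all typed first-order formulas.

Typed formulas are Quine's stratified formulas~\cite{quine}. Without $C$, the existence of complete models is essentially Jensen's consistency theorem for NFU~\cite{jensen}, and Lemma~\ref{construction} adapts his method in the form due to Boffa~\cite{boffa}. The tower in Section~\ref{sec:two} is a counting version of the biworlds of~\cite{cpb}. The work closest to our negative result is Esser \& Forster~\cite{ef}. They review relaxations of stratification in Quine's set theory, including infinitary formulas and least fixed points, and find most of them inconsistent. Our argument uses neither parameters nor extensionality, and our language is consistent with completeness. Karimi~\cite{karimi} gives a Yablo-like BK paradox, whose formalization still uses $D$.

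\section{Belief models and typed formulas}
The players are Ann ($a$) and Bob ($b$). Throughout, $i$ is a player and $j$ is the other player. Let $\mathbf{Prop}$ be a countably infinite set of letters containing $a$ and $b$.

\begin{definition}
A \emph{model} is a Kripke model $M=(W,R,V)$ in which $U_a=V(a)$ and $U_b=V(b)$ partition $W$, and $R(x)=\{y: xRy\}\subseteq U_j$ for all $x\in U_i$. It is a \emph{belief model} if $R$ is serial. A state $x$ \emph{assumes} $X$ iff $R(x)=X$. A \emph{hole} is a nonempty subset of $U_a$ or of $U_b$ that no state assumes. $M$ is \emph{complete} for a family of sets iff no member of the family is a hole.
\end{definition}
For $X\subseteq W$, put
\[
\Box X=\{x:R(x)\subseteq X\},\qquad CX=\bigcap_{k\geq1}\Box^kX,\qquad X^\circ=X\cap CX,
\]
and let $\Diamond$ be the dual of $\Box$. At a state of Ann, $CX$ says that she believes $X$, believes that Bob believes $X$, and so on. A set $Z$ is \emph{closed} iff $Z\subseteq\Box Z$. The set $X^\circ$ is the largest closed subset of $X$, and $x\in X^\circ$ iff $x\in X$ and $R(x)\subseteq X^\circ$.

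\begin{definition}
\emph{Modal formulas} are given by
\[
\varphi:=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box\varphi\mid C\varphi\qquad(p\in\mathbf{Prop}).
\]
We write $\sem\varphi$ for the truth set of $\varphi$. A model is \emph{modally complete} iff it is complete for these truth sets. A \emph{common Moore sentence} is a formula $\lnot\varphi\land C\varphi$.
\end{definition}
A common Moore sentence can be true, but in a belief model it cannot be commonly believed.

\begin{definition}
Give each first-order variable a \emph{level} in $\mathbb N$. All variables range over $W$. For a family $\mathcal F$ of subsets of $W$, a \emph{typed formula over} $\mathcal F$ is a first-order formula whose atomic formulas are:
\begin{itemize}
\item $x\in X$, where $X\in\mathcal F$;
\item $x=y$, where $x$ and $y$ have the same level;
\item $xRy$, where the level of $y$ is one more than the level of $x$.
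\end{itemize}
It is a \emph{$k$-level formula} iff all its levels are less than $k$. $\Typ(\mathcal F)$ is the family of sets defined by typed formulas over $\mathcal F$ with one free variable.
\end{definition}

\begin{definition}
$\D_k=\D_k(M)$ is the least family that contains every $V(p)$ and is closed under $C$ and under definitions by $k$-level formulas over it. $M$ is \emph{$k$-complete} iff it is complete for $\D_k$. $M$ is \emph{fully complete} iff it is complete for the least family that contains every $V(p)$ and every singleton and is closed under $C$ and all typed definitions.
\end{definition}

\begin{remark}
The formula $\forall y\,(xRy\to y\in X)$ defines $\Box X$, and $\forall y\,(xRy\leftrightarrow y\in X)$ defines the set of states that assume $X$. So $\D_2$ contains all modal truth sets and is closed under the assumption operator. With three levels we can also compare the beliefs held at states that a player considers possible. No assignment of levels makes $D$ a typed formula. Note that $k$-completeness involves no parameters, whereas full completeness allows them.
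\end{remark}

We also use the strategy-based models of~\cite{bk}.
\begin{definition}
Fix disjoint nonempty finite sets $S_a,S_b$ of strategies. A \emph{game model} is a belief model in which $U_i=S_i\times T_i$ and $R(s,t)$ depends only on $t$. Its letters are $a$, $b$ and the strategies, and the letter $s$ is true exactly at the states $(s,t)$.
\end{definition}

\section{Moore sentences in complete models}
\subsection{A true Moore sentence produces a hole}
The argument has the shape of Mirimanoff's paradox of the well-founded sets~\cite{mirimanoff}. Given a set of states, pass to the weakest belief held in that set, if there is one, and repeat. Call a state good if this process stops for its belief and for the belief of every state reachable from it. A state that assumes the good states of the other player is itself good. It holds the weakest belief among the good states of its player, so the process does not stop.

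The difficulty is to express ``the process stops'', since $C$ follows all paths and not just the selected one. A true Moore sentence lets us mark certain states as records of the process, and $C$ can then check these records. The next lemma does not require seriality.

\begin{lemma}\label{core}
Let $M$ be a $3$-complete model. Let $Z\in\D_3$ be closed and meet both $U_a$ and $U_b$. Then every state $w$ with $\varnothing\neq R(w)\subseteq Z$ belongs to $Z$.
\end{lemma}
\begin{proof}
Let $K=(Z\cup\Diamond Z)^\circ$. This is a closed set containing $Z$. Define the \emph{content} of a state $x$ by
\[
e(x)=R(x)\cap(K\setminus Z).
\]
A \emph{head} of a set $X$ is a state $m\in X$ such that $e(y)\subseteq e(m)$ for all $y\in X$. All heads of $X$ have the same content. Let $X'$ be this content, and let $X'=\varnothing$ if $X$ has no head. Define
\begin{align*}
\Step&=\{n: e(y)=e(n)'\text{ for all }y\in R(n)\setminus K\},\\
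\End&=\{n\notin K: e(n)'=\varnothing\},\\
\Cert&=\Step^\circ\setminus(W\setminus\End)^\circ,\\
\Fin&=\{x: e(x)=\varnothing\text{, or }e(x)=e(n)\text{ for some }n\in\Cert\},\\
G_i&=U_i\cap(K\setminus Z)\cap\Fin^\circ,\\
L_i&=\{n\in U_i\cap\Cert: e(n)=G_i'\}.
\end{align*}
Thus $\Cert$ consists of the states in $\Step^\circ$ from which $\End$ can be reached in zero or more steps.

All these sets are in $\D_3$. Indeed, for $n$ of level $0$ and $z$ of level $2$, the statement $z\in e(n)'$ is
\[
\exists m\,\bigl[m\in e(n)\land z\in e(m)\land\forall y\,\forall u\,(y\in e(n)\land u\in e(y)\to u\in e(m))\bigr],
\]
where $m,y$ have level $1$ and $u$ has level $2$. Replacing $e(n)$ by $G_i$ expresses $z\in G_i'$. Each equation between sets above then takes one more universal quantifier. In the definition of $L_i$ we give $n$ level $1$.

We record three facts.
\begin{enumerate}
\item[(i)] $K\subseteq\Step^\circ$ and $K\cap\Cert=\varnothing$, because $K$ is closed and disjoint from $\End$.
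\item[(ii)] $Z\subseteq\Fin^\circ$, because $Z$ is closed and its states have empty content.
\item[(iii)] If $x\in G_j$, then $e(x)\subseteq G_i$, because $\Fin^\circ$ is closed.
\end{enumerate}

\emph{Claim. If $G_i\neq\varnothing$, then some $n\in\Cert$ and some $r\in G_j$ have content $G_i$.}

By completeness, some state $n$ assumes $G_i\cup L_i$. By (i), $R(n)$ is disjoint from $Z$. It is also nonempty, so $n$ lies in neither $Z$ nor $\Diamond Z$, and hence $n\notin K$. We have $e(n)=G_i$ and $R(n)\setminus K=L_i$, so $n\in\Step$. Since $R(n)\subseteq K\cup\Cert\subseteq\Step^\circ$, we get $n\in\Step^\circ$.

If $G_i'=\varnothing$, then $n\in\End$. Otherwise $G_i$ has a head $m$ with $e(m)=G_i'\neq\varnothing$. As $m\in\Fin$, some $n'\in\Cert$ has $e(n')=e(m)$. This content is a nonempty subset of $U_j$, so $n'\in U_i$, and therefore $n'\in L_i\subseteq R(n)$. In both cases $\End$ can be reached from $n$, so $n\in\Cert$.

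Now let $r\in U_j$ assume $(Z\cap U_i)\cup G_i$. Then $r\in\Diamond Z$ and $R(r)\subseteq K$, so $r\in K$. Also $r\notin Z$, since $R(r)\not\subseteq Z$. We have $e(r)=G_i=e(n)$, so $r\in\Fin$. By (ii), $R(r)\subseteq\Fin^\circ$. Hence $r\in G_j$, which proves the claim.

Suppose that $w\notin Z$ and $\varnothing\neq R(w)\subseteq Z$. Then $w\in K\setminus Z$ and $e(w)=\varnothing$, so $w\in G_a\cup G_b$ by (ii). By the claim, both $G_a$ and $G_b$ are nonempty, and each $G_j$ contains a state with content $G_i$. By (iii), that state is a head of $G_j$. Hence
\[
G_a'=G_b\neq\varnothing\qquad\text{and}\qquad G_b'=G_a\neq\varnothing.
\]
Take $n_0\in\Cert$ with content $G_a$, and a path $n_0Rn_1R\cdots Rn_k$ with $n_k\in\End$. No $n_h$ is in $K$, since $K$ is closed and $n_k\notin K$. Every $n_h$ is in $\Step$, so $e(n_{h+1})=e(n_h)'$ for $h<k$. Thus the contents alternate between $G_a$ and $G_b$. It follows that $e(n_k)'\neq\varnothing$, contradicting $n_k\in\End$.\qed
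\end{proof}

\begin{theorem}[No false common belief]\label{collapse}
In a $3$-complete belief model, $CX\subseteq X$ for every $X\in\D_3$. In particular, no common Moore sentence is true at any state.
\end{theorem}
\begin{proof}
Let $w\in CX$ and $Z=X^\circ$. Then $\varnothing\neq R(w)\subseteq Z$. By seriality, the nonempty closed set $Z$ meets both $U_a$ and $U_b$. Lemma~\ref{core} gives $w\in Z\subseteq X$.\qed
\end{proof}
The same proofs apply to any larger family that is closed under $C$ and $3$-level definitions and for which the model is complete.

\subsection{Moore sentences are the only modal obstruction}
For the converse we need a way to build complete models. In the following counts and sums, every infinite value is recorded as $\omega$.

\begin{definition}
A \emph{profile} on a set $Q$ is a pair $f=(f^+,f^-)$ of functions $Q\to\{0,1,\ldots,\omega\}$ with $f^+(q)+f^-(q)=\omega$ for all $q$. Given a coloring $c\colon W\to Q$ whose fibers are all infinite, the profile $f_X$ of $X\subseteq W$ is defined by
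\[
f_X^+(q)=|c^{-1}(q)\cap X|,\qquad f_X^-(q)=|c^{-1}(q)\setminus X|.
\]
\end{definition}

\begin{lemma}\label{construction}
Let $Q\neq\varnothing$, and let $\rho$ be a set of pairs $(q,f)$ with $q\in Q$ and $f$ a profile on $Q$, in which every $q\in Q$ occurs. There are a frame $(W,R)$, a coloring $c\colon W\to Q$ whose fibers are all infinite, and a Boolean algebra $\A$ of subsets of $W$ such that:
\begin{enumerate}
\item $\A$ contains all singletons and all $c^{-1}(Y)$ for $Y\subseteq Q$, and $\Typ(\A)\subseteq\A$.
\item For every $x$, we have $R(x)\in\A$ and $(c(x),f_{R(x)})\in\rho$.
\item If $X\in\A$ and $(q,f_X)\in\rho$, then $|W|$ states of color $q$ assume $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a standard consequence of the Erd\H{o}s--Rado theorem and compactness (see \cite[Lemma 7.2.12]{tz}). For each first-order language there is an infinite cardinal $\mu$ with the following property. Given a structure $\mathfrak M$ for the language and a sequence $(a_\xi)_{\xi<\mu}$ in it, some model of its theory contains an indiscernible sequence $(\kappa_k)_{k\in\mathbb Z}$ in which every finite increasing tuple has the same type as some increasing tuple of the $a_\xi$.

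Choose a limit ordinal $\gamma>\omega$ such that $Q$ and $\rho$ belong to the stage $\mathsf V_\gamma$ of the cumulative hierarchy. Take the language with $\in$, constants for all elements of $\mathsf V_\gamma$, and Skolem function symbols. Let $a_\xi=\beth_{\gamma+\xi}$, and let $\mathfrak M$ be a Skolem expansion of $(\mathsf V_\theta,\in)$, where $\theta=\beth_{\gamma+\mu}$. Let $\mathfrak N\equiv\mathfrak M$ be the Skolem hull of the $\kappa_k$. The shift $\kappa_k\mapsto\kappa_{k-1}$ extends to an automorphism $\sigma$ of $\mathfrak N$.

Each element of $\mathfrak N$ is a term in the $\kappa_k$, so its type is realized in $\mathfrak M$. Therefore sets in $\mathsf V_\gamma$ acquire no new elements in $\mathfrak N$, and $\sigma$ fixes all their elements. This applies to $Q$, to $\omega$, and to the set of profiles.

If $\xi<\eta$, every profile is the profile of a subset of $Q\times a_\xi$, and there are at most $a_\eta=|Q\times a_\eta|$ such subsets. Hence the following holds in $\mathfrak N$, where $A=Q\times\kappa_0$ and $\sigma A=Q\times\kappa_{-1}$. There is a function $g\colon A\to\mathcal P(\sigma A)$ that maps each $\{q\}\times\kappa_0$ onto $\{X\subseteq\sigma A:(q,f_X)\in\rho\}$, taking each value there $|A|$ times.

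For $B$ in $\mathfrak N$, let $B^*=\{x:\mathfrak N\models x\in B\}$. Define
\[
W=A^*,\qquad \A=\{B^*:\mathfrak N\models B\subseteq A\},\qquad R(x)=(\sigma^{-1}(g(x)))^*,
\]
and let $c$ be the first coordinate. Since $\mathfrak N$ has no new natural numbers, the profile of $B^*$ is the one that $\mathfrak N$ computes for $B$. Moreover, $\sigma$ preserves profiles. This gives (2) and (3). Clearly $\A$ contains the singletons and the sets $c^{-1}(Y)$.

To see that $\Typ(\A)\subseteq\A$, represent the value $x$ of a variable of level $\ell$ by $\sigma^\ell x$, which ranges over $(\sigma^\ell A)^*$. Equality within a level is preserved, and
\begin{align*}
x\in B^*&\iff\mathfrak N\models\sigma^\ell x\in\sigma^\ell B,\\
xRy&\iff\mathfrak N\models\sigma^{\ell+1}y\in(\sigma^\ell g)(\sigma^\ell x).
\end{align*}
So a typed formula becomes a formula of set theory with finitely many parameters from $\mathfrak N$. If its free variable has level $\ell$, separation in $\mathfrak N$ yields a subset $E$ of $\sigma^\ell A$. The typed formula defines $(\sigma^{-\ell}E)^*\in\A$.\qed
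\end{proof}

We can now state our main result.

\begin{theorem}[Satisfiability in complete models]\label{main}
Let $\chi$ be a modal formula, and let $\Sigma$ consist of its subformulas and the letters $a,b$. The following are equivalent:
\begin{enumerate}
\item $\chi$ is satisfiable in a fully complete belief model.
\item $\chi$ is satisfiable in a $3$-complete belief model.
\item $\chi$ is satisfiable in a modally complete belief model in which no common Moore sentence is true at any state.
\item $\chi$ is satisfiable in a belief model in which, for each Boolean combination $\beta$ of members of $\Sigma$, the set $\sem\beta$ is not a hole and $\lnot\beta\land C\beta$ is nowhere true.
\end{enumerate}
These conditions are decidable. The same equivalence holds for game models, with the strategy letters added to $\Sigma$.
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ and $(3)\Rightarrow(4)$ are immediate, and $(2)\Rightarrow(3)$ follows from Theorem~\ref{collapse}. We prove $(4)\Rightarrow(1)$.

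Let $M$ be as in (4). The \emph{description} of a state is the set of members of $\Sigma$ true there. Let $T$ be the finite set of descriptions occurring in $M$. For $Y\subseteq T$, let $\beta_Y$ be a Boolean combination that is true exactly at the states with description in $Y$. Let $s(t)$ be the set of descriptions of successors of states with description $t$. In the resulting graph on $T$, let $T_t$ be the set reachable from $t$ in one or more steps. Write $u\leadsto t$ if $t=u$ or $t\in T_u$.

Say that $(t,Y)$ \emph{fits} if $\varnothing\neq Y\subseteq s(t)$ and, for every $\Box\psi\in\Sigma$,
\[
\Box\psi\in t\iff\psi\in u\text{ for all }u\in Y.
\]
The pair $(t,s(t))$ always fits.

\emph{Claim. If $Y\subseteq T$ is nonempty and its members belong to one player, there are $t\in T$ and $u\in Y$ such that $(t,Y)$ fits and $u\leadsto t$.}

Let $w$ assume $\sem{\beta_Y}$, and let $t$ be its description. Then $(t,Y)$ fits. Let $E=\{t':u\leadsto t'\text{ for some }u\in Y\}$. Then $C\beta_E$ is true at $w$. By (4), $\beta_E$ is true at $w$ as well, so $t\in E$. This proves the claim.

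Apply Lemma~\ref{construction} with $Q=T\times\omega$, putting $((t,k),f)$ in $\rho$ iff one of the following holds:
\begin{enumerate}
\item[(A)] $f$ has value $(\omega,0)$ on $s(t)\times\omega$ and $(0,\omega)$ elsewhere.
\item[(B)] The pair $(t,\{u:f^+(u,h)>0\text{ for some }h\})$ fits, and $f^+(u,h)>0$ for some $h<k$ and some $u\leadsto t$.
\end{enumerate}
Let $d(x)\in T$ be the first coordinate of $c(x)$, and make $p$ true at $x$ iff $p\in d(x)$. In either case $(d(x),d[R(x)])$ fits, so we obtain a belief model $N$.

We show that the set of states reachable from $x$ in one or more steps is exactly $d^{-1}(T_{d(x)})$. It is contained in that set because the pairs fit. For the other inclusion, let $x$ have color $(t,k)$.
\begin{itemize}
\item If (A) holds for $x$, then $R(x)=d^{-1}(s(t))$. This set contains states of color $(u,0)$ for every $u\in s(t)$, and (A) must hold for them too. By induction on the length of paths in $T$, all of $d^{-1}(T_t)$ is reached.
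\item If (B) holds, then $x$ has a successor of color $(u,h)$ with $h<k$ and $T_t\subseteq T_u$. We conclude by induction on $k$.
\end{itemize}

Consequently, for every $X\subseteq W$, membership of $x$ in $CX$ depends only on $d(x)$. Thus $\A$ is closed under $C$. It is also closed under typed definitions, and it contains the singletons and the truth sets of letters.

Let $X\in\A$ be a nonempty subset of some $U_i$. Take $t$ and $u$ from the claim for $Y=d[X]$, and a state of $X$ with color $(u,h)$. Then $((t,h+1),f_X)\in\rho$ by (B), so $X$ is assumed. Hence $N$ is fully complete.

By induction, each $\psi\in\Sigma$ is true at $x$ in $N$ iff $\psi\in d(x)$. The case of $\Box$ holds because the pairs fit. For $C$, it suffices to check that $C\psi\in t$ iff $\psi\in u$ for all $u\in T_t$. If $C\psi\in t$, every member of $s(t)$ contains both $\psi$ and $C\psi$, and we iterate. If $C\psi\notin t$, a path in $M$ supplies $u\in T_t$ with $\psi\notin u$. Since $d$ is onto, $\chi$ is satisfiable in $N$.

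If $M$ is a game model, the state $w$ in the claim can be given any strategy of its player. So every set assumed in $N$ is assumed by $|W|$ states with each strategy of the relevant player. Matching these states by bijections puts $N$ in the product form of a game model.

Finally, (4) involves only finitely many $\beta$ up to propositional equivalence. We can express it in propositional dynamic logic with negation of atomic programs. There $C$ is $[R;R^*]$, ``everywhere'' is $[R\cup\lnot R]$, and ``assumes $\beta$'' is $[R]\beta\land[\lnot R]\lnot\beta$. Satisfiability in this logic is decidable~\cite{lw}.\qed
\end{proof}

Taking $\chi=\Box\varphi$ characterizes unbelievability. A modal formula is unbelievable in fully complete models iff every modally complete belief model in which it is believed makes some common Moore sentence true. Taking $\chi=\varphi\land\Box\varphi$ does the same for unknowability in the sense of~\cite{yamada}. The Moore sentence need not be visible in the formula.

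\begin{example}
Let $\chi=\Diamond Cp\land\Diamond C\lnot p$, and let $\varphi=(p\land Cp)\lor(\lnot p\land C\lnot p)$. Suppose that $\chi$ is true somewhere in a modally complete belief model. Then each disjunct of $\varphi$ is true at some state of Ann. A state that assumes $\sem{\varphi\land a}$ considers both $p$ and $\lnot p$ possible, so it satisfies $\lnot\varphi\land C\varphi$. Hence $\chi$ is unsatisfiable in $3$-complete belief models.
\end{example}

\begin{example}\label{exists}
Fully complete game models exist for all $S_a,S_b$. Let $T_i$ be the set of nonempty subsets of $S_j$, and let $R(s,Y)=Y\times T_j$. Every state reaches every state, and no Boolean combination of letters defines a hole. So condition (4) holds for the formula $\chi=a$.
\end{example}

\begin{remark}
Take a model from Example~\ref{exists} in which Ann has two strategies. There is a state at which she plays one of them and believes that Bob believes she plays the other, and $D$ is true there. If the truth set of $D$ were definable by typed formulas and $C$, completeness would yield the BK paradox. So our language does not express $D$.

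The two arguments nevertheless have a common Moorean ingredient. The formula $D(x)$ holds iff $x\in\Box\Box X\setminus X$ for \emph{some} $X\subseteq W$, as one sees by taking $X=W\setminus\{x\}$. (Compare the hybrid formulation in~\cite{pacuit}.) The BK paradox thus quantifies over all two-step Moore sentences. Theorem~\ref{collapse} uses a single true Moore sentence for common belief.
\end{remark}

\section{Unbelievability in games and after announcements}
In a game model, a player's strategy can be changed without changing her beliefs. Lemma~\ref{core} then leaves almost no room for common belief.

\begin{theorem}[Common belief in games]\label{games}
Let $M$ be a $3$-complete game model and $\varphi$ a modal formula without $C$. Then $C\varphi$ is true at some state of $M$ iff $\varphi$ is valid in all game models on $S_a,S_b$.
\end{theorem}
\begin{proof}
The direction from right to left is clear. Suppose that $C\varphi$ is true somewhere. Then $Z=\sem\varphi^\circ$ is closed and meets both $U_a$ and $U_b$. We show by induction on $k$ that each state $w$ of any game model agrees with some $x\in Z$ on all $C$-free formulas of modal depth at most $k$. This suffices, since $\varphi$ holds throughout $Z$.

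Let $w$ belong to player $i$. For $k=0$, let $x$ assume $Z\cap U_j$ and play the strategy of $w$. For the inductive step, note that there are finitely many complete descriptions of depth $k$, each given by a formula. Let $\delta$ be the disjunction of those that hold at successors of $w$. By the inductive hypothesis, each disjunct is realized in $Z$. Let $x$ assume $Z\cap\sem\delta$ and play the strategy of $w$. Then $x$ agrees with $w$ up to depth $k+1$. In both cases $x\in Z$ by Lemma~\ref{core}.\qed
\end{proof}

A \emph{decision rule} specifies, for each player $i$ and each nonempty $Y\subseteq S_j$, a nonempty set of strategies that are rational when $i$ considers exactly the strategies in $Y$ possible. Rationality is then expressed by a formula $\Rat$ of depth one. The rule is \emph{nontrivial} if some strategy is not rational for some $Y$. For example, the rule ``not strictly dominated on $Y$'' is nontrivial whenever some player strictly prefers one of her strategies to another against some opposing strategy.

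\begin{corollary}
For a nontrivial decision rule, $C\Rat$ is false at every state of every $3$-complete game model. In each such model, $\Rat\land\Box\Rat\land\cdots\land\Box^k\Rat$ is satisfiable for every $k$.
\end{corollary}
\begin{proof}
$\Rat$ is not valid, so Theorem~\ref{games} gives the first statement. For the second, put $X_0=W$ and $X_{k+1}=\sem\Rat\cap\Box X_k$. If $X_k\cap U_j\neq\varnothing$, some state assumes this set and plays a rational strategy. That state is in $X_{k+1}\cap U_i$.\qed
\end{proof}

Complete models survive because they can avoid Moorean truths. A public announcement removes this option. Write $M_{|P}$ for the restriction of $M$ to $P$. The members of $\D_3(M_{|P})$ describe what holds after $P$ is announced.

\begin{theorem}[One announcement]\label{announce}
Suppose that each player has at least two strategies. Let $M$ be a game model, and let $P=V(s_a)\cup V(s_b)$ for some $s_a\in S_a$ and $s_b\in S_b$. Then $M$ is not complete for $\D_3(M)\cup\D_3(M_{|P})$.
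\end{theorem}
\begin{proof}
Suppose it is. A set assumed in $M$ is assumed by a state in $P$, obtained by changing the strategy. So $M_{|P}$ is $3$-complete. Let $Z$ be the set of states without successors in $M_{|P}$. It is closed and belongs to $\D_3(M_{|P})$. It meets each $U_i$, since some state in $P$ assumes $U_j\setminus P$ in $M$. A state that assumes $Z\cap U_a$ in $M_{|P}$ is not in $Z$, contradicting Lemma~\ref{core}.\qed
\end{proof}

\section{Is the third level necessary?}\label{sec:two}
It is. We may nest $C$ freely with two-level definitions, and then apply arbitrary typed formulas with parameters, without losing any modal possibility.

\begin{theorem}[Two levels]\label{two}
There is a belief model $N$ such that:
\begin{enumerate}
\item $N$ is complete for $\Typ(\D_2(N)\cup\{\{x\}:x\in W\})$. In particular, it is $2$-complete.
\item Every modal formula satisfiable in a belief model is true at some state of $N$.
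\end{enumerate}
The same holds for game models on any given $S_a,S_b$.
\end{theorem}

We first construct the colors. A \emph{label} is a set of letters containing exactly one of $a,b$, called its \emph{owner}. In the game case we use only the labels $\{i,s\}$ with $s\in S_i$. For a surjection $\pi\colon Q\to Q'$ and a profile $f$ on $Q$, let $\pi_*f$ be the profile on $Q'$ obtained by summing over fibers.

For $\alpha\leq\omega^2+1$ we define sets $Q_\alpha$ and commuting maps $\pi^\alpha_\beta\colon Q_\alpha\to Q_\beta$ for $\beta\leq\alpha$. The label and owner of $q\in Q_\alpha$ are those of $\pi^\alpha_0(q)$.
\begin{itemize}
\item $Q_0$ is the set of labels.
\item $Q_{\alpha+1}$ consists of the pairs $(v,f)$ where $v$ is a label and $f$ is a profile on $Q_\alpha$. We require that $f^+$ is not identically zero and vanishes on elements with the same owner as $v$.
\item At a limit, $Q_\alpha$ is the inverse limit of the earlier sets.
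\end{itemize}
The maps from $Q_{\alpha+1}$ are determined by $\pi^{\alpha+1}_0(v,f)=v$ and
\[
\pi^{\alpha+1}_{\beta+1}(v,f)=(v,(\pi^\alpha_\beta)_*f)\qquad(\beta\leq\alpha).
\]
The following lemma is proved simultaneously with this recursion.

\begin{lemma}\label{onto}
All the maps $\pi^\alpha_\beta$ are surjective.
\end{lemma}
\begin{proof}
Every limit ordinal involved is countable. So the projections from a limit are onto once the earlier maps are. It remains to treat $\pi^{\alpha+1}_\alpha$. The case $\alpha=0$ is clear.

Let $\alpha=\beta+1$ and $(v,f)\in Q_\alpha$. For each $u\in Q_\beta$, give one preimage of $u$ in $Q_\alpha$ the value $f(u)$. Give the other preimages the value $(0,\omega)$ if $f^-(u)=\omega$, and $(\omega,0)$ otherwise. With the label $v$, this profile is a preimage of $(v,f)$.

Let $\alpha$ be a limit, and consider an element of $Q_\alpha$ with entry $(v,f_\beta)$ at each $\beta+1<\alpha$. For $q\in Q_\alpha$, put
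\[
f^\pm(q)=\min_{\beta<\alpha}f_\beta^\pm(\pi^\alpha_\beta q).
\]
The values on the right are nonincreasing in $\beta$, hence eventually constant. So $f$ is a profile. It suffices to show $(\pi^\alpha_\beta)_*f=f_\beta$. Fix a sign and $u\in Q_\beta$.

Finitely many distinct elements of $Q_\alpha$ above $u$ have distinct projections to some $Q_\gamma$ with $\beta\leq\gamma<\alpha$. So their $f^\pm$-values sum to at most $f_\beta^\pm(u)$.

Conversely, let $k\leq f_\beta^\pm(u)$ be finite, and choose a cofinal sequence $\beta=\beta_0<\beta_1<\cdots$ in $\alpha$. Place $k$ tokens on $u$. At each stage, move every token to a preimage of its position, so that no $u'\in Q_{\beta_n}$ holds more than $f_{\beta_n}^\pm(u')$ tokens. This is possible because each profile is obtained from the next by summing over fibers. Each token traces an element of $Q_\alpha$, and an element traced by $h$ tokens has $f^\pm$-value at least $h$. Hence the sum above $u$ is at least $k$.\qed
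\end{proof}

\begin{proof}[of Theorem~\ref{two}]
Let $\lambda=\omega^2$. By Lemma~\ref{onto}, we can apply Lemma~\ref{construction} to $Q=Q_\lambda$ and
\[
\rho=\{(\pi^{\lambda+1}_\lambda(v,f),f):(v,f)\in Q_{\lambda+1}\}.
\]
Give each state the label of its color. This defines a belief model $N$. In it, every nonempty $X\in\A$ with $X\subseteq U_j$ is assumed by $|W|$ states with each label owned by $i$. In the game case, $N$ can therefore be put in product form. Write $c_\beta=\pi^\lambda_\beta\circ c$. For $\beta<\lambda$ we have
\begin{equation}\label{color}
c_{\beta+1}(x)=(\text{the label of }x,\ \text{the profile of }R(x)\text{ under }c_\beta).
\end{equation}

(1) It suffices to prove $\D_2(N)\subseteq\A$. Call a set \emph{simple} if it is obtained from the sets $V(p)$ by Boolean operations, $C$, and the operations
\[
\Diamond^+_kX=\{x:|X\cap R(x)|\geq k\},\qquad \Diamond^-_kX=\{x:|X\setminus R(x)|\geq k\}
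\]
for finite $k$. Suppose that $X$ is a union of fibers of $c_\beta$. By (\ref{color}), $\Diamond^\pm_kX$ is a union of fibers of $c_{\beta+1}$, and $CX$ is a union of fibers of $c_{\beta+\omega}$. Since $\beta+\omega<\omega^2$ whenever $\beta<\omega^2$, every simple set is in $\A$. We show that the simple sets are closed under two-level definitions.

As $CX=\Box(X^\circ)$, every simple set is a Boolean combination of sets $V(p)$ and sets $\Diamond^\pm_kX$ with $X$ simple. In a two-level formula over the simple sets, rewrite in this way all predicates applied to variables of level $0$. Represent a state $y$ of level $1$ by the atom $\{y\}$ of $\A$. Represent a state $x$ of level $0$ by $R(x)\in\A$ together with finite data: its owner, the relevant letters true at it, and its equalities with other variables of level $0$.

For each choice of the finite data, the formula translates into a first-order statement about the Boolean algebra $\A$ with simple parameters. The only case needing comment is $\exists x$ at level $0$. Either $x$ equals a state already named at that level, or it is new. A new state can have any label and any nonempty belief in $\A$ about the other player, since each such combination occurs infinitely often.

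By the classical quantifier elimination for atomic Boolean algebras, the translated statement is a Boolean combination of conditions ``$\tau$ has at least $k$ elements'', for Boolean terms $\tau$. (To eliminate a quantifier, consider each cell of the remaining variables and parameters. We must split it into two parts, each of size exactly or at least a given finite number. Since $\A$ contains all finite sets, whether this is possible is a condition of the same kind on the size of the cell.)

If the free variable $x$ has level $0$, each $\tau$ is a disjoint union $(X_1\cap R(x))\cup(X_2\setminus R(x))$ with $X_1,X_2$ simple. So each condition defines a simple set. If the free variable $y$ has level $1$, the same decomposition with $\{y\}$ shows that each condition depends only on whether $y\in X_1$ and whether $y\in X_2$. Again it defines a simple set. Thus every member of $\D_2(N)$ is simple.

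(2) Let $M$ be a belief model, or a game model in the game case. For each state $w$ of $M$, define $q_\beta(w)\in Q_\beta$ as follows. Let $q_0(w)$ be its label. Let $q_{\beta+1}(w)=(q_0(w),f)$, where $f^+(u)$ counts the successors $w'$ of $w$ with $q_\beta(w')=u$, and $f^-$ is constantly $\omega$. At limits take the sequence of earlier values. By induction and Lemma~\ref{onto}, these values commute with the projections.

If $c_{\beta+1}(x)=q_{\beta+1}(w)$, then by (\ref{color}) the states $x$ and $w$ have the same label, and their successors realize the same elements of $Q_\beta$. Induction on a modal formula $\varphi$ now gives $\beta<\omega^2$ such that $c_\beta(x)=q_\beta(w)$ implies that $x$ and $w$ agree on $\varphi$. Here $\Box$ adds $1$ to $\beta$, and $C$ adds $\omega$. So a state of $N$ with color $q_\lambda(w)$ satisfies the same modal formulas as $w$.\qed
\end{proof}

\begin{example}
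Fix a finite two-player game, and call a strategy rational for $Y$ if no mixed strategy strictly dominates it on $Y$. In the game model of Theorem~\ref{two}, the strategies played under $\Rat\land C\Rat$ are exactly those surviving iterated elimination of strictly dominated strategies.

Indeed, each strategy played in $\sem\Rat^\circ$ is undominated on the set of opposing strategies played there, so none is ever eliminated. Conversely, take a game model with one belief for each player, which considers exactly the opponent's surviving strategies possible. For each surviving $s$, it satisfies $s\land\Rat\land C\Rat$ at some state. By Theorem~\ref{two}(2), so does $N$.
\end{example}

\section{Conclusion and future directions}
Typing removes the BK paradox, but completeness for typed formulas with common belief still has a price: nothing definable can be falsely commonly believed. For single formulas of belief and common belief, this Moorean restriction is exactly what typed completeness adds to modal completeness. In finite two-player games it excludes common belief in any nontrivial form of rationality given by a decision rule. The restriction appears with three type levels and is absent with two.

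Several questions remain. Theorem~\ref{main} does not cover formulas containing the assumption operator, or infinite sets of formulas, and we do not know whether further obstructions arise there. We have treated two players with possibility sets. It would be useful to find the corresponding boundary for more players with correlated beliefs, and for probabilistic beliefs. Finally, one can ask whether the language of Theorem~\ref{two} and the positive fragment of~\cite{bk} have a common complete model with the same modal richness.

\end{document}
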